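# The Exact Sequential Cost of Auto-regressive Diffusion on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive (AR) diffusion models generate $K$ patches in turn, and the guarantee of Huang, Han, Zou, Ma and Zhang (2025) for them costs a factor $K$ more than its counterpart for vanilla diffusion. A causal network can evaluate all $K$ conditional scores in one forward pass, so this factor might be avoidable in sequential time. We determine how far it can be reduced for Gaussian data. For every fixed condition number $\kappa>1$, the worst-case number of passes is $K^{\gamma_\kappa}$ up to logarithmic factors, where
$$\gamma_\kappa=\frac{\pi-4\arctan(\kappa^{-1/2})}{\pi+4\arctan(\kappa^{-1/2})}.$$
The lower bound holds for every randomized sampler, even with exact scores and polynomially many simultaneous passes. The matching sampler makes one pass at a time. The joint score used by vanilla diffusion samples the same distributions with logarithmically many evaluations.

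## 1 Introduction

AR diffusion models [Li et al., 2024] split a data point into $K$ patches and denoise each patch given its predecessors. Huang et al. [2025] developed a convergence theory for them. Their sampler makes $\tilde O(KL^2d\epsilon^{-2})$ successive score evaluations, where $d$ is the dimension and $L$ is a smoothness parameter. Vanilla diffusion is the case $K=1$.

Each patch needs some score evaluation, but the evaluations need not be successive. Given a candidate sequence, a causally masked network returns the conditional scores of all patches together. Jacobi decoding [Song et al., 2021] and speculative decoding [Leviathan et al., 2023] exploit this. For arbitrary discrete distributions, conditioning on prefixes permits no substantial speedup [Anari et al., 2024]. For well-conditioned data one might expect the factor $K$ to disappear, because vanilla diffusion does not pay it.

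We ask how much of this factor is forced by the AR factorization itself. We answer the question for Gaussian data, the family on which Huang et al. contrast the two kinds of model. Our contributions are as follows.

- **A lower bound.** For every $\kappa>1$, sampling Gaussians of condition number $\kappa$ requires $\tilde\Omega(K^{\gamma_\kappa})$ rounds of passes (Theorem 4.2). The bound also holds under the assumptions of Huang et al., with exponentially small score error (Corollary 4.3).
- **A matching sampler.** A total of $\tilde O(K^{\gamma_\kappa})$ passes suffices, with polylogarithmic dependence on dimension and accuracy (Theorem 4.4). The exponent is therefore exact for every $\kappa$.
- **A triangular solver.** The sampler rests on a method that solves block unit triangular systems with $K$ blocks and condition number $\sqrt\kappa$. It uses $\tilde O(K^{\gamma_\kappa})$ matrix–vector products and never uses the transpose (Lemma 3.2).

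## 2 Preliminaries

**Conditional scores.** Write $x\in\mathbb R^d$ as nonempty patches $(x_1,\dots,x_K)$. Matrix blocks refer to this partition. For a target $p_*$ and $t\ge0$, let $q_t(\cdot\,|\,x_{[1:k-1]})$ be the conditional law of $e^{-t}x_k+\sqrt{1-e^{-2t}}\,\xi$ given the first $k-1$ patches, where $\xi$ is an independent standard Gaussian.

**Causal passes.** A *pass* takes any $x,y\in\mathbb R^d$ and $t_1,\dots,t_K\ge0$, and returns
$$\nabla\ln q_{t_k}(y_k\,|\,x_{[1:k-1]}),\qquad k=1,\dots,K.$$
The gradient is taken in $y_k$. A sampler has *depth* $R$ and *width* $Q$ if it makes $R$ rounds of at most $Q$ passes each. Its queries may depend arbitrarily on its randomness and on the answers from earlier rounds. Other computation is free, and arithmetic is exact. We write $\hat p_*$ for its output law. Each score evaluation in the algorithm of Huang et al. is part of one pass.

**Assumptions.** Our main assumption is the following.

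- **[G]** The target is $p_*=\mathcal N(0,\Sigma)$ with $I\preceq\Sigma^{-1}\preceq\kappa I$, where $\kappa$ is known. Passes return exact scores.

Under [G], patch $k$ has conditional law $\mathcal N((Bx)_k,V_k)$, where $B$ is strictly block lower triangular. Put
$$V=\operatorname{diag}(V_k),\qquad D=V^{-1/2},\qquad A=D(I-B),\qquad c=\sqrt\kappa .$$
Then $A^\top A=\Sigma^{-1}$, so the singular values of $A$ lie in $[1,c]$ and $A^{-1}\xi\sim p_*$. The block diagonals of $A$ and $A^{-1}$ are $D$ and $D^{-1}$, so $\kappa^{-1}I\preceq V\preceq I$. A pass returns
$$-\big(e^{-2t_k}V_k+(1-e^{-2t_k})I\big)^{-1}\big(y_k-e^{-t_k}(Bx)_k\big),\qquad k=1,\dots,K.\tag{1}$$
It thus gives access to products with $B$, but not with $B^\top$.

Huang et al. assume instead:

- **[A1]** $\mathbb E_{p_*}\|x\|^2\le m_0$.
- **[A2]** $\|\nabla^2\ln p_*\|\le L$ and $\|\nabla\ln p_*\|\le\sqrt L$.
- **[A3]** The mean squared error of the conditional score estimates, averaged over patches and the chosen noise levels, is at most $\epsilon_{\rm score}^2$.

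The lower bounds of Xun and Price [2026] and Kou and Wang [2026] for joint diffusion use errors of the kind allowed by [A3] to hide information. Under [G] the scores are exact and linear, so the difficulty must come from the distribution.

**Constants.** The letter $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. It can be taken uniform on compact subsets of $(1,\infty)$. We always assume that $K$ exceeds such a constant. Define
$$r(\gamma)=\tan\Big(\frac\pi4\cdot\frac{1-\gamma}{1+\gamma}\Big),\quad 0<\gamma<1 .$$
Then
$$r(\gamma_\kappa)=1/c\qquad\text{and}\qquad r'(\gamma)\le-\pi/8<-1/3.\tag{2}$$

## 3 Inference with Causal Passes

This section describes the sampler. Its two lemmas apply to any $A=D(I-B)$ with singular values in $[1,c]$, where $D$ is block diagonal and $B$ is strictly block lower triangular.

**Damping the dependence.** Let $A(z)$ and $B(z)$ be the matrices obtained by multiplying each block $(k,l)$ with $k\ge l$ by $z^{k-l}$. Thus $A(0)=D$ describes independent patches and $A(1)=A$ describes the target. For $|z|=1$,
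$$B(z)=\Delta_zB\Delta_z^{-1},\qquad \Delta_z=\operatorname{diag}(z^kI).$$
A complex product with $B(z)$ therefore costs two real products with $B$.

Expanding $A(z)^{-1}$ around $z=0$ takes $K$ terms. The next lemma replaces $A(z)$ by a family whose inverse has a shorter effective expansion.

**Lemma 3.1.** *There are $m\in(0,1]$, $w_0\in(0,1)$ and a complex random triple $(\beta,W,Z)$, all depending only on $K$ and $\kappa$, with the following properties. The variable $W$ is uniform on the unit circle, $|Z|=1$ and $|\beta|\le2$. The function*
$$F(w)=mD+\sum_{j\ge1}F_jw^j,\qquad F_j=-D\,\mathbb E\big[\beta W^{-j}B(Z)\big],$$
*satisfies*
$$\sup_{|w|<1}\|F(w)^{-1}\|\le4\ln K,\qquad \|F(w_0)-mA\|\le\frac m8,\qquad \frac1{1-w_0}\le K^{\gamma_\kappa}(\ln K)^C.$$

**Implementation.** Algorithm 1 computes Taylor coefficients one at a time and estimates the required convolutions by random sampling. Its dyadic schedule is the usual one for online convolution [Hairer et al., 1985].

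> **Algorithm 1: Approximate solution of $(I-B)x=v$**
>
> **Input:** a real vector $v$, a power of two $N$, and an integer $S$.
>
> 1. Set $f_n=(1-w_0^2)w_0^nv$ for $0\le n<N$.
> 2. For $n=0,\dots,N-1$:
>    - Set $x^{(n)}=f_n/m$.
>    - If $n+1<N$, let $J$ be the largest power of two dividing $n+1$. Repeat the following $SJ$ times with independent triples $(\beta,W,Z)$. Compute $h=\beta B(Z)\sum_{j=n-J+1}^{n}W^jx^{(j)}$, and add $W^{-i}h/(SJ)$ to $f_i$ for $i=n+1,\dots,n+J$.
> 3. Return $\hat x=\operatorname{Re}\big(m\sum_{n<N}w_0^nx^{(n)}\big)$.

**Lemma 3.2.** *For suitable $N$ and $S$ depending only on $K$ and $\kappa$, Algorithm 1 makes at most $K^{\gamma_\kappa}(\ln K)^C$ real products with $B$, and*
$$\mathbb E\|A\hat x-Dv\|^2\le\tfrac14\|Dv\|^2 .$$

**Remark 1.** Without the transpose, a general $n\times n$ system needs $\Omega(n)$ products even if it is orthogonal [Dereziński et al., 2026]. Chen et al. [2026] give sharp bounds for normal matrices in terms of the location of their eigenvalues. Here $I-B$ has the single eigenvalue $1$, and its difficulty comes entirely from non-normality.

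> **Algorithm 2: Generation with causal passes**
>
> 1. Draw $\xi\sim\mathcal N(0,I)$. Set $v=D^{-1}\xi$ and $\hat x=0$.
> 2. Repeat $\lceil C\ln(d/\epsilon)\rceil$ times: run Algorithm 1 on $v-(I-B)\hat x$ and add its output to $\hat x$.
> 3. Return $\hat x$.
>
> Products with $B$ and $D^{-1}$ are approximated from passes at one noise level, as in Appendix B.3.

## 4 Theoretical Guarantees

We state the lower bound first and then show that Algorithm 2 attains it. Complete proofs are in the appendix.

### 4.1 Conditional dependence forces sequential passes

The *dependence graph* of a Gaussian has one vertex for each coordinate, and an edge $\mathsf w\to\mathsf v$ whenever $B_{\mathsf{vw}}\ne0$. We construct a well-conditioned Gaussian with two correlated coordinates that are far apart in this graph.

**Lemma 4.1.** *There is a Gaussian $\mathcal N(0,\Sigma^\circ)$ satisfying [G], with $K$ patches of $2K^2$ coordinates each, whose matrix $V$ is a multiple of the identity. It has coordinates $\mathsf s$ and $\mathsf t$ such that:*

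1. *$\mathsf s$ lies in the first patch;*
2. *$|\Sigma^\circ_{\mathsf{ts}}|\ge K^{-3}/C$;*
3. *every directed path from $\mathsf s$ to $\mathsf t$ has more than $K^{\gamma_\kappa}/(\ln K)^C$ edges.*

**Theorem 4.2.** *Fix $\kappa>1$. Let $Q\ge1$ be an integer, and split $d=2K^{18}Q^2$ coordinates into $K$ equal patches. For every sampler of width $Q$ and depth at most $K^{\gamma_\kappa}/(\ln K)^C$, there is a target satisfying [G] with*
$$\mathrm{TV}(p_*,\hat p_*)\ge1-C/K.$$

Gaussians violate the gradient bound in [A2]. Changing their tails repairs this.

**Corollary 4.3.** *Theorem 4.2 remains true with [G] replaced by [A1]–[A3], where $m_0=5d$, $L=16\kappa d$ and $\epsilon_{\rm score}=e^{-d/C}$.*

**Remark 2.** The product $Lm_0$ here is within a constant factor of the smallest possible. Indeed, [A1] and [A2] give $d=-\mathbb E\langle x,\nabla\ln p_*(x)\rangle\le\sqrt{Lm_0}$.

### 4.2 Inference performance of the matching sampler

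**Theorem 4.4.** *Suppose [G] holds, with arbitrary patch sizes, and let $\epsilon\in(0,1/2]$. Algorithm 2 achieves $\mathrm{TV}(p_*,\hat p_*)\le\epsilon$ using at most*
$$K^{\gamma_\kappa}(\ln K)^C\ln^2(d/\epsilon)$$
*passes in total.*

**Remark 3.** Theorems 4.2 and 4.4 show that the optimal depth has exponent $\gamma_\kappa$, both at width one and at any width polynomial in $K$. Some values are:

| $\kappa$ | $\to1$ | $3$ | $3+2\sqrt2$ | $7+4\sqrt3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma_\kappa$ | $\sim\frac{\kappa-1}{2\pi}$ | $\frac15$ | $\frac13$ | $\frac12$ | $1-\frac{8+o(1)}{\pi\sqrt\kappa}$ |

With the joint score, $O_\kappa(\ln(d/\epsilon))$ evaluations suffice for these targets [Chewi et al., 2023]. Even for general well-conditioned log-concave targets, the optimal depth with the joint score and polynomial width is $\Theta_\kappa(\ln d)$ [Dogariu, 2026]. The factor $K^{\gamma_\kappa}$ is therefore caused by the AR factorization.

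**Remark 4.** Theorem 4.4 counts passes rather than arithmetic operations. It uses exact scores at prefixes that need not resemble data, so it makes no claim under [A3] alone. We leave open the exponent for non-Gaussian log-concave targets, and the smallest dimension in which Theorem 4.2 holds.

**Proof sketch of Theorems 4.2 and 4.4.** For the upper bound, we view $A(z)$ as an analytic function on a strip. Reaching $A$ from $D$ takes horizontal distance about $\ln K$. A convolution extends the function to a strip that is $1/\gamma$ times wider, which shortens the expansion from $K$ to about $K^\gamma$ terms. The convolution changes the boundary values by at most $r(\gamma)c$ in norm. Invertibility survives when $r(\gamma)c<1$, that is, when $\gamma>\gamma_\kappa$.

For the lower bound, we use a convolution matrix with symbol $a(z,u)$. Powers of $z$ record the lag between patches, and powers of $u$ record a position within a patch. Since no power below $u^{-1}$ appears, one edge lowers the position by at most one. We keep $|a|$ essentially within $[r(\gamma),1]$ on $|u|=1$, while a zero approaches that circle at the rate $1-u\approx(1-z)^\gamma$. This zero forces the inverse matrix to connect positions about $K^\gamma$ apart. The condition number is admissible when $1/r(\gamma)<c$, that is, when $\gamma<\gamma_\kappa$. Hidden rotations then turn graph distance into a depth bound.

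## Appendix A. Notations and Auxiliary Facts

Throughout, $\eta=1/\ln K$, so that $K^\eta=e$. Complex powers and logarithms use the principal branch. Other symbols are local to each proof. We use the following classical facts.

- **(F1) Maximum principle.** Suppose a bounded analytic matrix function on the disc extends continuously to all but finitely many boundary points. Then its norm is at most the supremum of its boundary norms.
- **(F2) Multipliers.** If $F$ is analytic and $\|F\|\le\Lambda$ on the disc, then multiplication by $F$ increases the $\ell^2$ norm of a sequence of Taylor coefficients by a factor of at most $\Lambda$. The same bound holds for the finite lower triangular Toeplitz matrices of $F$.
- **(F3) Bernstein's inequality.** If a matrix polynomial of degree at most $K$ has norm at most $c$ on the closed disc, then its derivative has norm at most $Kc$ there.
- **(F4) Fejér approximation.** Let a function on the circle be $\alpha$-Hölder with constant $H$, where $0<\alpha<1$. Its Fejér mean of degree $K$ is within $C_\alpha HK^{-\alpha}$ of it. The constant $C_\alpha$ is locally bounded in $\alpha$.
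- **(F5) Gaussian comparison.** We have $\mathrm{TV}(\mathcal N(0,TT^\top),\mathcal N(0,I))\le C\|T-I\|_F$. This follows from Pinsker's inequality when $\|T-I\|_F\le1/2$, and is trivial otherwise.

## Appendix B. Inference Complexity

### B.1 Proof of Lemma 3.1

For $|z|=1$, the matrix $A(z)$ is unitarily similar to $A$. Both $A(z)$ and its inverse are polynomials in $z$, because the block diagonal is constant. By (F1),
$$\|A(z)\|\le c,\qquad\|A(z)^{-1}\|\le1\qquad(|z|\le1).\tag{3}$$
Take $\gamma=\gamma_\kappa+\eta$ and $r=r(\gamma)$. By (2), $1-rc\ge\eta/3$.

**The kernel.** Put $H=\pi/(2\gamma)$, $a=H-\pi/2$ and $b=H+\pi/2$. The map $\tau(\zeta)=\tanh(\pi\zeta/(4b))$ sends the strip $|\operatorname{Im}\zeta|<b$ conformally onto the disc, and $\tau(\pm ia)=\pm ir$. Define
$$\omega(\zeta)=\frac{r(1-r^4)}{\pi}\cdot\frac{\tau'(\zeta)}{(\tau(\zeta)^2+r^2)(1+r^2\tau(\zeta)^2)} .$$
This is the extremal kernel, in the sense of Macintyre and Rogosinski [1950], for the difference between the values of a bounded analytic function at $\pm ia$. We need three properties.

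1. Its only poles in $|\operatorname{Im}\zeta|\le b$ are $\pm ia$. They are simple, with residues $\pm1/(2\pi i)$. As $|\operatorname{Re}\zeta|\to\infty$, it decays like $e^{-\nu|\operatorname{Re}\zeta|}$, where $\nu=\pi/(2b)<1$.
2. On the real line, $0<\omega(u)\le Ce^{-\nu|u|}$. Substituting $\tau$ and using partial fractions gives
$$m:=\int_{\mathbb R}\omega=\frac2\pi\Big(\arctan\frac1r-r^2\arctan r\Big)\in\Big[\frac{1-r^2}2,\,1\Big].$$
3. On each edge of the strip, the Poisson integral gives
$$\int_{\mathbb R\pm ib}|\omega(\zeta)|\,|d\zeta|=\frac r\pi\int_0^\pi\frac{1-r^4}{|1+r^2e^{2it}|^2}\,dt=r .$$

**Widening the strip.** Let $\phi(\zeta)=1/(1+e^{-\zeta})$, so that $|\phi|<1$ on $|\operatorname{Im}\zeta|\le\pi/2$. For $|\operatorname{Im}\ell|<H$, define
$$G(\ell)=\int_{\mathbb R+iy}A(\phi(\zeta))\,\omega(\zeta-\ell)\,d\zeta ,$$
where $y$ is any number with $|y|\le\pi/2$ and $|y-\operatorname{Im}\ell|<a$. By Cauchy's theorem, the choice of $y$ does not matter. The function $G$ is analytic and block lower triangular, with block diagonal $mD$.

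Suppose $\operatorname{Im}\ell>a-\pi/2$. Moving the contour down to $\mathbb R-i\pi/2$ crosses the pole at $\ell-ia$, and gives
$$G(\ell)=A(\phi(\ell-ia))+\int_{\mathbb R-i\pi/2}A(\phi(\zeta))\,\omega(\zeta-\ell)\,d\zeta .\tag{4}$$
The reflected formula holds near the lower edge. These formulas and the definition show that $G$ extends to a bounded continuous function on $|\operatorname{Im}\ell|\le H$.

When $\operatorname{Im}\ell=H$, the point $\zeta-\ell$ in (4) runs along $\mathbb R-ib$. By (3) and property 3, the integral has norm at most $rc$, while the first term has least singular value at least $1$. The same holds on the lower edge. Hence
$$\sigma_{\min}(G(\ell))\ge1-rc\ge\eta/3\qquad(|\operatorname{Im}\ell|=H).\tag{5}$$

**The two ends.** For real $u$, the Schwarz lemma and (F3) give, respectively,
$$\|A(\phi(u))-D\|\le2c\min\{1,e^u\},\qquad\|A(\phi(u))-A\|\le2c\min\{1,Ke^{-u}\}.$$
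Use $\min\{1,x\}\le x^{\nu/2}$ and property 2. For real $\ell$, we obtain
$$\|G(\ell)-mD\|\le Ce^{\nu\ell/2},\qquad\|G(\ell)-mA\|\le C(Ke^{-\ell})^{\nu/2}.$$
Set $\ell_0=-C'\ln\ln K$ and $\ell_1=\ln K+C'\ln\ln K$. For a large enough constant $C'$, both $\|G(\ell_0)-mD\|$ and $\|G(\ell_1)-mA\|$ are at most $m\eta/16$.

**Returning to the disc.** The map $\ell(w)=\ell_0+\gamma^{-1}\ln\frac{1+w}{1-w}$ sends the disc onto $|\operatorname{Im}\ell|<H$. Define
$$F(w)=G(\ell(w))-G(\ell_0)+mD .$$
Then $F(0)=mD$. The function $F$ is bounded and block triangular with constant block diagonal $mD$, so $F^{-1}$ is bounded and analytic. By (5), $\sigma_{\min}(F)\ge\eta/3-\eta/16\ge\eta/4$ on the circle minus $\{\pm1\}$. Now (F1) gives $\|F^{-1}\|\le4\ln K$.

Define $w_0$ by $\ell(w_0)=\ell_1$. Then $\|F(w_0)-mA\|\le m/8$, and
$$\frac1{1-w_0}\le e^{\gamma(\ell_1-\ell_0)}\le K^{\gamma_\kappa}(\ln K)^C .$$

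It remains to identify the coefficients. Apply the Poisson formula to each value of $A(\cdot)$ in (4) and in its reflection. For $|w|=1$ and $w\ne\pm1$, this gives
$$G(\ell(w))=\int_{|z|=1}A(z)\,\mu_w(dz).$$
The complex measure $\mu_w$ does not depend on $A$. It has total mass $m$ and total variation $\|\mu_w\|\le1+r\le2$.

Draw $W$ uniformly, draw $Z$ from $|\mu_W|/\|\mu_W\|$, and set $\beta=\|\mu_W\|\frac{d\mu_W}{d|\mu_W|}(Z)$. Since $A(z)=D-DB(z)$,
$$G(\ell(W))=mD-D\,\mathbb E[\beta B(Z)\mid W].$$
Taking Fourier coefficients gives the formula for $F_j$. ∎

### B.2 Proof of Lemma 3.2

Write $\Lambda=4\ln K$. For a random sequence $x=(x^{(n)})_{n<N}$, put $\|x\|_*^2=\mathbb E\sum_{n<N}\|x^{(n)}\|^2$. This is finite for the iterates of Algorithm 1, since all its random coefficients are bounded.

**Sampling error.** Each pair $j<i$ occurs in exactly one update, namely the one at the midpoint of the smallest dyadic interval containing both. Given the past, the expected contribution of $x^{(j)}$ to $Df_i$ is $-F_{i-j}x^{(j)}$. Thus
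$$mDx^{(i)}+\sum_{j<i}F_{i-j}x^{(j)}=(1-w_0^2)w_0^iDv+e^{(i)},\tag{6}$$
where $e^{(i)}$ is the sum of the centered errors in $Df_i$.

Consider one update of length $J$. We have $\|\beta DB(Z)\|\le4c$, and $W$ is uniform. By Parseval's identity, the error at each of its $J$ targets has conditional second moment at most
$$\frac{16c^2}{SJ}\sum_{j=n-J+1}^n\|x^{(j)}\|^2 .$$
Updates of equal length have disjoint sources and disjoint targets. The triangle inequality over the $\log_2N$ lengths gives
$$\|e\|_*\le\frac{4c\log_2N}{\sqrt S}\,\|x\|_* .\tag{7}$$

**Stability.** Let $\bar x^{(n)}$, $n\ge0$, be the Taylor coefficients of
$$X(w)=\frac{1-w_0^2}{1-w_0w}\,F(w)^{-1}Dv .$$
They satisfy (6) with $e=0$. Also $X(w_0)=F(w_0)^{-1}Dv$, and (F2) gives
$$\sum_{n\ge0}\|\bar x^{(n)}\|^2\le\Lambda^2(1-w_0^2)\|Dv\|^2 .$$
By (F2), (6) and (7), we have $\|x-\bar x\|_*\le\delta\|x\|_*$, where $\delta=4c\Lambda\log_2N/\sqrt S$. If $\delta\le1/2$, this implies $\|x-\bar x\|_*\le2\delta\|\bar x\|_*$. Applying Cauchy–Schwarz separately to $n<N$ and $n\ge N$ yields
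$$\Big(\mathbb E\Big\|\sum_{n<N}w_0^nx^{(n)}-X(w_0)\Big\|^2\Big)^{1/2}\le(2\delta+w_0^N)\Lambda\|Dv\| .\tag{8}$$

**Parameters.** Let $N\ge2$ be the least power of two with $w_0^N\le1/(8c\Lambda)$, and let $S=\lceil(64c^2\Lambda^2\log_2N)^2\rceil$. The right side of (8) is then at most $\|Dv\|/(4c)$.

By Lemma 3.1, $\sigma_{\min}(F(w_0))\ge7m/8$. Therefore
$$\|mAX(w_0)-Dv\|=\|(mA-F(w_0))F(w_0)^{-1}Dv\|\le\tfrac17\|Dv\|.$$
We have $\|mA\|\le c$, and taking real parts does not increase the error. Hence
$$\big(\mathbb E\|A\hat x-Dv\|^2\big)^{1/2}\le\big(\tfrac14+\tfrac17\big)\|Dv\|\le\tfrac12\|Dv\|.$$

Each length $J$ uses $SN/2$ complex products. The total is $SN\log_2N\le K^{\gamma_\kappa}(\ln K)^C$ real products. ∎

### B.3 Proof of Theorem 4.4

Use the noise level with $e^{-2t}=1/2$ for all patches. By (1), a pass returns $-\Omega(y-Bx/\sqrt2)$, where $\Omega=2(V+I)^{-1}$. One pass therefore applies either $\Omega$ or $\Omega B$. Moreover,
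$$B=\Omega^{-1}(\Omega B),\qquad D^{-1}=(2\Omega^{-1}-I)^{1/2},\qquad\|\Omega-I\|\le\frac{\kappa-1}{\kappa+1}.$$

The functions $1/\lambda$ and $(2/\lambda-1)^{1/2}$ are analytic on $|\lambda-1|<1$. Put $\sigma=\epsilon/(C'd)$ for a large constant $C'$, and replace both functions by their Taylor polynomials of degree $C\ln(1/\sigma)$. This gives a strictly block lower triangular matrix $\tilde B$ and a block diagonal matrix $\tilde D^{-1}$, within $\sigma$ of $B$ and $D^{-1}$ respectively. Each can be applied exactly with $C\ln(1/\sigma)$ passes.

The matrix $\tilde A=\tilde D(I-\tilde B)$ is within $C\sigma$ of $A$. After a scalar rescaling, Lemma 3.2 applies to it with $\kappa'=\kappa(1+C\sigma)$. The rescaling affects neither Algorithm 1 nor its relative error. Since $\sigma\le1/K$, (2) gives $K^{\gamma_{\kappa'}}\le CK^{\gamma_\kappa}$.

Run Algorithm 2 with $\tilde B$, $\tilde D$ and $\kappa'$ for $j$ repetitions. Its output is $M\xi$, where the random matrix $M$ is independent of $\xi$. Applying Lemma 3.2 at each repetition gives $\mathbb E\|\tilde AM-I\|_F^2\le d\,4^{-j}$. By (F5) and convexity of total variation,
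$$\mathrm{TV}(p_*,\hat p_*)\le C\,\mathbb E\|AM-I\|_F\le C\sqrt d\,(2^{-j}+\sigma).$$
This is at most $\epsilon$ for $j=\lceil C\ln(d/\epsilon)\rceil$. Multiplying the number of repetitions, the products per repetition and the passes per product gives the stated bound. ∎

## Appendix C. Lower Bound for AR Diffusion

### C.1 Proof of Lemma 4.1

Take $\gamma=\gamma_\kappa-\eta$, $r=r(\gamma)$, $\alpha=1/(1+\gamma)$ and $\delta=\eta^2$. By (2), $r\ge1/c+\eta/3$.

**A function with a moving zero.** For $\operatorname{Re}s>0$ and $|u|\le1$, define
$$f(s,u)=\frac{s^{\gamma\alpha}(1+u)^\alpha-(1-u)^\alpha}{s^{\gamma\alpha}(1+u)^\alpha+(1-u)^\alpha}.$$
We have $|f(s,\pm1)|=1$. For $u\ne\pm1$, write $f=(1-\lambda)/(1+\lambda)$ with
$$\lambda=\Big(\frac{1-u}{1+u}\Big)^\alpha s^{-\gamma\alpha}.$$
Then $|\arg\lambda|\le\frac\pi2(\alpha+\gamma\alpha)=\frac\pi2$, so $|f|\le1$. If also $|u|=1$, then $(1-u)/(1+u)$ is imaginary, so $|\arg\lambda|\ge\frac\pi2\cdot\frac{1-\gamma}{1+\gamma}$. In the right half-plane, $\big|\frac{1-\lambda}{1+\lambda}\big|\ge\tan\frac{|\arg\lambda|}2$. Therefore
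$$r\le|f(s,u)|\le1\qquad(|u|=1).\tag{9}$$
For real $s>0$, the function $f(s,\cdot)$ vanishes at $(1-s^\gamma)/(1+s^\gamma)$.

The two terms in the denominator make an angle of at most $\pi/2$, and $\max\{|1+u|,|1-u|\}\ge1$. The denominator thus has modulus at least $\min\{1,|s|^{\gamma\alpha}\}$. Together with $|f|\le1$, this gives
$$|f(s,u)-f(s,u')|\le C\max\{1,|s|^{-\gamma\alpha}\}\,|u-u'|^\alpha\qquad(|s|\le2),\tag{10}$$
$$|f(s,u)-f(1,u)|\le C|s-1|\qquad(|s-1|\le1/2).\tag{11}$$

**Making the conditional covariance scalar.** Let $g(u)=f(1,u)/u$, with $g(0)=\alpha$. This function is analytic in the disc, and continuous and nonzero on its closure. The real and imaginary parts of $f(1,u)$ have the same signs as those of $u$, so $\operatorname{Re}g\ge0$.

Put $\psi=\ln(g/\sqrt r)$ and $\lambda_0=\frac12\ln(1/r)$. On the circle, (9) gives $|\operatorname{Re}\psi|\le\lambda_0$, and also $|\operatorname{Im}\psi|\le\pi/2$. By (9) and (10), $\psi$ is $\alpha$-Hölder there with constant $C$.

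Choose $\nu\in(0,1/2]$, depending only on $\kappa$, such that $\frac\pi2\tan\frac{\pi\nu}2\le\lambda_0/3$. Let $\chi(z)=(1-z)^\nu$. For $|z|\le1$, we have $0\le\operatorname{Re}\chi\le3/2$ and $|\operatorname{Im}\chi|\le\tan(\pi\nu/2)\operatorname{Re}\chi$. Hence, for $|u|=1$,
$$\big|\operatorname{Re}\big((1-\chi(z))\psi(u)\big)\big|\le\lambda_0\big(|1-\operatorname{Re}\chi|+\tfrac13\operatorname{Re}\chi\big)\le\lambda_0 .\tag{12}$$
Let $M=\lceil8\delta^{-2/\nu}\ln(1/\delta)\rceil\le(\ln K)^C$, and define
$$s(z)=1-\Big(1-\frac1K\Big)z\Big(\frac{1+z}2\Big)^M,\qquad a(z,u)=\frac{f(s(z),u)}u\,e^{-\chi(z)\psi(u)} .$$
On the closed disc, $\operatorname{Re}s(z)\ge1/K$ and $|s(z)|\le2$. Also $a(0,u)=\sqrt r$. We claim that
$$r-C\delta\le|a(z,u)|\le1+C\delta\qquad(|z|\le1,\ |u|=1).\tag{13}$$
If $|\chi(z)|\le\delta$, this follows from (9). Otherwise $|1-z|>\delta^{1/\nu}$. Since $|(1+z)/2|^2\le1-|1-z|^2/4$, the choice of $M$ then gives $|s(z)-1|\le\delta$. In this case, write
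$$a(z,u)=\frac{f(s(z),u)}{f(1,u)}\cdot\sqrt r\,e^{(1-\chi(z))\psi(u)} .$$
The first factor is within $C\delta$ of $1$, by (9) and (11). The second has modulus in $[r,1]$, by (12). This proves (13).

**Truncation.** Let $\tilde a(z,\cdot)$ be the Fejér mean of degree $K$ of $a(z,\cdot)$. By (10) and (F4), on $|u|=1$,
$$|\tilde a-a|\le CK^{\gamma\alpha-\alpha}\le\delta .$$
The function $u\,a(z,u)$ is analytic in $u$, and $a(\bar z,\bar u)=\overline{a(z,u)}$. Consequently,
$$\tilde a(z,u)=\sqrt r+\sum_{j\ge1}\sum_{h=-1}^Ka_{j,h}z^ju^h,\qquad a_{j,h}\in\mathbb R .$$
By (13), $r_-\le|\tilde a|\le r_+$ for $|z|\le1=|u|$, where $r_-=r-C\delta$ and $r_+=1+C\delta$. Since $\delta=\eta^2$ and $r\ge1/c+\eta/3$, we have $r_+/r_-\le c$.

Expanding a geometric series gives
$$\frac1{\tilde a(z,u)}=\sum_{j\ge0}z^jb_j(u),\qquad b_j(u)=\sum_{h=-j}^{jK}b_{j,h}u^h .$$
Cauchy's estimate gives $|b_j(u)|\le1/r_-$ on the circle.

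**The inverse has a distant coefficient.** Let $R_0=\lfloor K^{\gamma_\kappa}/(\ln K)^{C'}\rfloor$ for a large constant $C'$. We claim that
$$|b_{j,-h}|\ge K^{-3}\quad\text{for some }R_0<h\le j<K.\tag{14}$$
Suppose not. Set $z_0=1-(\ln K)^2/K$ and
$$P(u)=\sum_{j<K}z_0^j\sum_{h\ge-R_0}b_{j,h}u^h .$$
On the circle,
$$\Big|P(u)-\frac1{\tilde a(z_0,u)}\Big|\le K^2\cdot K^{-3}+\frac{z_0^K}{r_-(1-z_0)}=o(1).$$
Since $|a-\tilde a|\le\delta$, it follows that $|1-a(z_0,u)P(u)|\le1/2$ there. The function $u^{R_0+1}(1-a(z_0,u)P(u))$ is analytic in the disc and continuous on its closure. Its modulus is therefore at most $1/2$ throughout.

Now $s_0=s(z_0)$ is real, with $0<s_0\le(M+2)(\ln K)^2/K$. The function $a(z_0,\cdot)$ vanishes at
$$u_0=\frac{1-s_0^\gamma}{1+s_0^\gamma}\ge1-2s_0^\gamma>0.$$
Evaluating there gives $u_0^{R_0+1}\le1/2$. By Bernoulli's inequality,
$$R_0+1\ge\tfrac14s_0^{-\gamma}\ge K^{\gamma_\kappa}/(\ln K)^C,$$
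where $C$ does not depend on $C'$. This is a contradiction when $C'$ is large, and proves (14).

**The matrix.** Index coordinates by $\{0,\dots,K-1\}\times\mathbb Z_{2K^2}$, with the first index giving the patch. Let $S$ be the nilpotent forward shift on the first factor, and let $\Pi$ be the cyclic forward shift on the second. Define the real matrix $T=\tilde a(S\otimes I,I\otimes\Pi)$.

Diagonalize $\Pi$ and apply (F2) to $\tilde a(\cdot,u)$ and its reciprocal. This shows that the singular values of $T$ lie in $[r_-,r_+]$. Hence $A^\circ=T/r_-$ defines a Gaussian satisfying [G]. Its block diagonal is $(\sqrt r/r_-)I$, so $V$ is scalar.

Take $\mathsf s=(0,0)$ and $\mathsf t=(j,-h)$, with $j$ and $h$ from (14). Every edge increases the first index, and changes the second by an integer in $[-1,K]$. Along a path, these changes sum to an integer in $(-K,K^2)$. Such a sum is congruent to $-h$ modulo $2K^2$ only if it equals $-h$. Every path from $\mathsf s$ to $\mathsf t$ therefore has at least $h\ge R_0+1$ edges.

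For the same reason, $(T^{-1})_{\mathsf{ts}}=b_{j,-h}$. Row $\mathsf s$ of $T^{-1}$ has only one nonzero entry, the diagonal entry $r^{-1/2}$. Thus
$$|\Sigma^\circ_{\mathsf{ts}}|=r_-^2\,|(T^{-1}T^{-\top})_{\mathsf{ts}}|=r_-^2r^{-1/2}|b_{j,-h}|\ge K^{-3}/C .\qquad∎$$

### C.2 Proof of Theorem 4.2

We use the hidden-rotation method for matrix–vector lower bounds [Chewi et al., 2023; Dereziński et al., 2026], with one rotation for each vertex. Dogariu [2026] uses a similar correlation test.

**The random target.** Put $n=K^{15}Q^2$. Take $n$ independent copies of the Gaussian in Lemma 4.1, so that each vertex $\mathsf v$ carries a vector in $\mathbb R^n$. Rotate that vector by a Haar orthogonal matrix $U_{\mathsf v}$, independently for each vertex. The resulting law $p_U$ satisfies [G] and has dimension $2K^3n=d$. Its matrix $V$ is a known multiple of the identity, and
$$(Bx)_{\mathsf v}=\sum_{\mathsf w\to\mathsf v}B^\circ_{\mathsf{vw}}\,U_{\mathsf v}U_{\mathsf w}^\top x_{\mathsf w}.\tag{15}$$

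Let $\rho$ be the correlation of $\mathsf s$ and $\mathsf t$ under $\Sigma^\circ$. The variances are at most one, so $|\rho|\ge K^{-3}/C$. Define
$$\mathcal E_U=\Big\{x:\ |\langle U_{\mathsf s}^\top x_{\mathsf s},U_{\mathsf t}^\top x_{\mathsf t}\rangle|>\tfrac{|\rho|}2\|x_{\mathsf s}\|\|x_{\mathsf t}\|\Big\}.$$
Under $p_U$, the inner product and the two squared norms are sums of $n$ independent terms. By Chebyshev's inequality, all three are within relative error $1/4$ of their means, except with probability $C/(n\rho^2)$. Hence
$$p_U(\mathcal E_U)\ge1-C/K\quad\text{for every }U.\tag{16}$$

**A more informative oracle.** For each vertex, maintain a subspace $S_{\mathsf v}$ on which $U_{\mathsf v}$ has been revealed. Initially $S_{\mathsf v}=\{0\}$. Answer each round in two phases.

1. Process each submitted $x$ and each vertex $\mathsf v$ in a fixed order. Choose a unit vector $e\perp U_{\mathsf v}S_{\mathsf v}$, determined by the history, such that $x_{\mathsf v}\in U_{\mathsf v}S_{\mathsf v}+\mathbb Re$. Reveal $U_{\mathsf v}^\top e$ and add it to $S_{\mathsf v}$.
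2. Simultaneously for every edge $\mathsf w\to\mathsf v$, reveal $U_{\mathsf v}$ on $S_{\mathsf w}$ and add $S_{\mathsf w}$ to $S_{\mathsf v}$. Here $S_{\mathsf w}$ is taken as it stood at the end of phase 1.

After phase 1, each $U_{\mathsf w}^\top x_{\mathsf w}$ is known and lies in $S_{\mathsf w}$. After phase 2, (15) and (1) determine the answers to all passes in the round. When the sampler outputs $\hat x$, run phase 1 once more on $\hat x$.

The depth $R$ is less than $K$. Phase 1 therefore creates at most $2K^3(RQ+1)\le2K^4Q<n$ vectors in total, so a suitable $e$ always exists.

Every revelation is a value $U_{\mathsf v}e$ or $U_{\mathsf v}^\top e$ at a vector determined by the history, in which we include the sampler's randomness. By induction, the matrices $U_{\mathsf v}$ remain conditionally independent. Each is uniform among the orthogonal matrices with its revealed restriction to $S_{\mathsf v}$. In particular, the vector $U_{\mathsf v}^\top e$ in phase 1 is conditionally uniform on the unit sphere of $S_{\mathsf v}^\perp$.

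**Removing adaptivity.** At each step of phase 1, use fresh randomness to draw a standard Gaussian $g'$ on $S_{\mathsf v}$ and a chi variable $\varrho$ with $n-\dim S_{\mathsf v}$ degrees of freedom. Add
$$g=\varrho\,U_{\mathsf v}^\top e+g'$$
to the history, and say that $g$ is *born at* $\mathsf v$. Given the earlier history, $g\sim\mathcal N(0,I_n)$. The vectors $g$ are therefore independent standard Gaussians. The step replaces $S_{\mathsf v}$ by $S_{\mathsf v}+\mathbb Rg$.

It follows that each $S_{\mathsf v}$ is spanned by a subfamily of these Gaussians whose index set is deterministic. Each index travels along at most one edge per round. The vertex $\mathsf s$ has no incoming edges, so $S_{\mathsf s}$ is spanned by vectors born at $\mathsf s$. By Lemma 4.1 and the bound on $R$, none of their indices reaches $\mathsf t$.

Thus the final subspaces $S_{\mathsf s}$ and $S_{\mathsf t}$ are independent and uniformly distributed. Their orthogonal projections satisfy
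$$\mathbb E\|P_{\mathsf s}P_{\mathsf t}\|_F^2=\frac{\dim S_{\mathsf s}\cdot\dim S_{\mathsf t}}n\le\frac{4K^8Q^2}n=4K^{-7}.$$
We have $U_{\mathsf s}^\top\hat x_{\mathsf s}\in S_{\mathsf s}$ and $U_{\mathsf t}^\top\hat x_{\mathsf t}\in S_{\mathsf t}$. The event $\hat x\in\mathcal E_U$ therefore implies $\|P_{\mathsf s}P_{\mathsf t}\|>|\rho|/2$. By Markov's inequality,
$$\Pr[\hat x\in\mathcal E_U]\le16K^{-7}/\rho^2\le C/K .$$
Some fixed $U$ satisfies the same bound. Comparing with (16) proves the theorem. ∎

### C.3 Proof of Corollary 4.3

Let $p$ be one of the Gaussians $p_U$, with matrix $A$. Choose $\varphi\in C^2$ with $\varphi(0)=\varphi'(0)=0$ and $0\le\varphi''\le1$, such that $\varphi''=1$ on $[0,2\sqrt d]$ and $\varphi''=0$ on $[4\sqrt d,\infty)$. Define
$$\tilde p(x)\propto e^{-\varphi(\varrho)},\qquad\varrho=\|Ax\| .$$
Since $0\le\varphi'(\varrho)\le\min\{\varrho,4\sqrt d\}$, we have $\|\nabla^2\ln\tilde p\|\le\kappa$ and $\|\nabla\ln\tilde p\|\le4\sqrt{\kappa d}$. This gives [A2].

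Under either $p$ or $\tilde p$, the density of $\varrho$ has logarithmic derivative at most $-\frac56\sqrt d$ beyond $\frac32\sqrt d$. Hence $\Pr[\varrho>\frac32\sqrt d+y]\le e^{-5\sqrt d\,y/6}$ for $y\ge0$, and
$$\mathbb E\big[(1+\varrho^2)\mathbf 1\{\varrho>2\sqrt d\}\big]\le e^{-d/C}.$$
Since $\|x\|\le\varrho$, this gives [A1] with $m_0=5d$. The two laws agree when conditioned on $\varrho\le2\sqrt d$, so $\mathrm{TV}(p,\tilde p)\le e^{-d/C}$.

Use the exact conditional scores of $p$ as the estimates for $\tilde p$. Fix $k$ and $t$, let $Y$ be the noised $k$-th patch, and put $f=\tilde p/p$. Up to a factor independent of $y$, the ratio of the two conditional densities of $Y$ is
$$\mathbb E_p[f(X)\mid X_{[1:k-1]},\,Y=y].$$
Under $p$, the conditional law of $X$ depends on $y$ only through a translation by $Jy$, where
$$J=e^{-t}\operatorname{Cov}_p(X,X_k\mid X_{[1:k-1]})\big(e^{-2t}V_k+(1-e^{-2t})I\big)^{-1},\qquad\|J\|\le\kappa .$$
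The exponential tails of $\tilde p$ justify differentiation under the integral. The difference of the two scores is therefore
$$J^\top\,\mathbb E_{\tilde p}[\nabla\ln f(X)\mid X_{[1:k-1]},Y].$$
Also $\|\nabla\ln f\|\le c\varrho\,\mathbf 1\{\varrho>2\sqrt d\}$. By Jensen's inequality, the mean squared score error is at most $\kappa^3e^{-d/C}$ for every $k$ and $t$. This gives [A3] after enlarging $C$.

A sampler for $\tilde p$ now receives exactly the answers it would receive for $p$. Theorem 4.2 and the triangle inequality complete the proof. ∎
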